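# The Price of Harmless Bias Correction in Entropy Estimation via Uniformization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy can be estimated by mapping the data toward the uniform distribution with a normalizing flow and then correcting the flow's estimate nonparametrically. The uncorrected estimate has bias equal to the Kullback–Leibler error of the flow. We ask whether a correction can be guaranteed never to enlarge this bias, and what the guarantee costs. Among corrections that enlarge the bias by a factor of at most $A\ge1$ for every density, we show that the minimax root-mean-square error over $s$-Hölder densities on $[0,1]^d$ bounded away from zero has exact order
$$N^{-1/2}+N^{-\frac{4s}{d+4s}}+\big(N^{3/2}A\log(eA)\big)^{-\frac{2s}{d+2s}}.$$
Doing no harm is therefore free when $d\le4s$. When $d>4s$, the best harmless correction converges at the rate $N^{-3s/(d+2s)}$, and every estimator attaining the classical minimax rate amplifies the bias of some flow polynomially in $N$. The truncated nearest-neighbor correction has infinite amplification.

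## 1. Introduction

Estimating the differential entropy $H(X)=-\int p_X\log p_X$ from samples is difficult in high dimension, mainly because of bias. Ao and Li [1] reduce the bias in two stages. A normalizing flow (NF) first maps the data toward the uniform distribution on a cube. A truncated version of the Kozachenko–Leonenko estimator [2], which is exactly unbiased at the uniform distribution, then estimates what the flow has missed. Their experiments compare this method with the estimator that omits the second stage.

This comparison raises a question. The bias of the flow alone equals its excess logarithmic loss, the quantity that training minimizes. The bias bound for the second stage depends instead on the gradient of the transformed density, which that loss does not control. *Is there a second stage that never makes the bias worse, whatever the flow, and how accurate can it be?*

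The closest work concerns the improvement of black-box estimates. Balakrishnan, Kennedy and Wasserman [3] show that, for several functionals, first-order estimators are minimax when only the accuracy of a pilot estimate is assumed. Liu, Mukherjee and Robins [4] study a *monotone bias class* of functionals, for which a second-order correction never increases the bias. For a quadratic functional such as $\int p^2$, this guarantee follows from Bessel's inequality and costs nothing in the rate. Tolerant testing [5] and the limits on distribution-free divergence bounds in [6] also require validity over large classes of distributions, but they concern different problems. To our knowledge, the optimal rate under such a bias guarantee has not been determined for entropy.

We determine it for every smoothness, dimension and permitted amplification. The lower bound compares small oscillations with rare peaks that have the same covariance. The upper bound has two main ingredients. The first is a cubic polynomial in the density that lies below the divergence for *all* densities. The second is a gate whose expectation is nonnegative and vanishes quadratically at the uniform density.

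Section 2 describes the estimators and the known rates. Section 3 states the results and outlines their proofs. Section 4 examines the truncated estimator in two examples, and Section 5 concludes. Complete proofs of the theorems are in Appendix A.

## 2. Uniformization Based Entropy Estimation

### 2.1. The NF Estimator and Its Corrections

Let $f$ be a diffeomorphism from $\mathbb R^d$ onto the interior of $\mathcal Q=[0,1]^d$. It is trained on separate data and treated as fixed. Let $p$ be the density of $Z=f(X)$, and put
$$D=D(p)=\int_{\mathcal Q}p\log p=-H(Z).$$
This is the Kullback–Leibler divergence of $p$ from the uniform density. Throughout, densities are assumed to have $D(p)<\infty$.

Given $N$ i.i.d. observations and an integrable log-Jacobian, the NF estimator satisfies
$$\widehat H_{\rm NF}=-\frac1N\sum_{i=1}^N\log|\det\nabla f(X_i)|,\qquad \mathbb E\widehat H_{\rm NF}-H(X)=D.$$
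A *correction* is a statistic $\widehat D$ of the points $Z_i=f(X_i)$. It gives the entropy estimator $\widehat H_{\rm NF}-\widehat D$, whose bias is $D-\mathbb E_p\widehat D$. Every entropy estimator can be written in this form.

**Definition 1.** The *amplification* of $\widehat D$ is the least $A$ such that
$$|D(p)-\mathbb E_p\widehat D|\le A\,D(p)\quad\text{for every density }p\text{ on }\mathcal Q.$$
It is infinite if no such $A$ exists. A correction is *harmless* if its amplification is at most one.

Amplification below one is impossible. Finite amplification forces $\widehat D$ to have mean zero at the uniform density. Its mean under $p_j=1+\frac12\cos(2\pi jz_1)$ then tends to zero by the Riemann–Lebesgue lemma, while $D(p_j)$ is a positive constant.

### 2.2. The Truncated KL Correction

Let $B_i$ be the smallest closed cube centered at $Z_i$ that contains $k$ other observations, intersected with $\mathcal Q$. The truncated Kozachenko–Leonenko (tKL) correction of [1] is $\widehat D=-\widehat H_{\rm tKL}$, where
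$$\widehat H_{\rm tKL}=\psi(N)-\psi(k)+\frac1N\sum_{i=1}^N\log|B_i|.$$
Here $\psi$ is the digamma function and $|B_i|$ denotes volume.

### 2.3. Known Convergence Rates

Fix $s>0$ and $L>1$, and let $\ell=\lceil s\rceil-1$. Let $\|p\|_{C^s}$ be the largest of the sup norms of the derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder seminorms of those of order $\ell$. We measure accuracy by
$$R(\widehat D)=\sup_{p\in\mathcal P}\big(\mathbb E_p(\widehat D-D)^2\big)^{1/2},\qquad \mathcal P=\{\text{densities }p:\ p\ge1/L,\ \|p\|_{C^s}\le L\}.$$
The case $s=1$ corresponds to Assumption 1 of [1]. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $s,d,L$.

For $s=1$, the bounds in [1] give the tKL correction an error of order at most $N^{-1/2}+N^{-1/d}$. The lower bound of Birgé and Massart [7], together with the parametric bound, states that every correction satisfies
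$$R(\widehat D)\ge c\,r_N^*,\qquad r_N^*=N^{-1/2}+N^{-4s/(d+4s)}.\tag{1}$$
Second-order expansions around a pilot estimate leave a remainder of order $N^{-3s/(d+2s)}$ [7, 8]. Third-order methods [9, 10] remove this remainder and attain $r_N^*$. Densities that may vanish have different rates [11]. None of these results controls the bias outside the smoothness class.

## 3. Corrections with Bounded Amplification

For $A\ge1$ define
$$T=A\log(eA),\qquad r_N(A)=r_N^*+(N^3T^2)^{-s/(d+2s)}.$$

### 3.1. Lower Bound

The lower bound uses only one side of the constraint in Definition 1, and only on smooth positive densities.

**Theorem 1.** *Let $N\ge1$ and $A\ge1$. If $\mathbb E_p\widehat D\le(1+A)D(p)$ for every $C^\infty$ density $p\ge1/2$, then $R(\widehat D)\ge c\,r_N(A)$.*

*Proof outline.* The complete proof is in A.3.

1. Divide $\mathcal Q$ into $K$ cells. One prior perturbs the uniform density by bumps of height $\pm\delta$, where $\delta\asymp K^{-s/d}$. Its divergence has order $\delta^2$.
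2. A second prior uses rare peaks of height $\tau$ and has the same mean and covariance. Its mean divergence is $O(\delta^2\log(e\tau)/\tau)$.
3. When $\tau$ is a large multiple of $T$, the constraint forces $\widehat D$ to have a small mean under the second prior.
4. The two mixtures have bounded $\chi^2$-divergence when $\delta^4N^3\tau^2\le CK^2$. Hence $\widehat D$ has error of order at least $\delta^2$ under the first prior. ∎

### 3.2. A Gated Correction

**Theorem 2.** *For all $N\ge1$ and $A\ge1$ there is a correction with $R(\widehat D)\le C\,r_N(A)$ and*
$$0\le\mathbb E_p\widehat D\le A\,D(p)\quad\text{for every density }p\text{ on }\mathcal Q.\tag{2}$$

For $A=1$, inequality (2) says
$$H(X)\le\mathbb E[\widehat H_{\rm NF}-\widehat D]\le\mathbb E\widehat H_{\rm NF}.$$
This holds at every sample size, with no remainder and no assumption of smoothness, boundedness or positivity. The construction in this case is as follows, with $\epsilon=r_N(1)$.

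> **Algorithm 1 (harmless correction).** Split the transformed sample into ten equal parts.
>
> - From two parts, compute a pilot density $q$ and an unconstrained estimate $\widehat D^*$ (Lemma 3).
> - From six parts, compute unbiased estimates $\hat t_1,\dots,\hat t_6$ of a cubic minorant of $D$ (Lemma 4).
> - From two parts, compute gates $G_1,G_2$ based on collision counts (Lemma 5).
> - Return $\widehat D=G_1G_2S$, where $S=\big(\min\{\widehat D^*,\hat t_1,\dots,\hat t_6\}-C_0\epsilon\big)_+$ and $C_0$ is the constant in (10).

*Proof outline for Theorem 2.* The complete proof is in A.4.

1. The cubic Taylor polynomial of $v\log v$ is a global minorant. It remains a minorant after integration when the density is smoothed by a nearly positive operator of high order.
2. Peaks in $p$ increase the variance of $\hat t_i$, but they lower its mean by enough to compensate. For $A=1$ this gives $0\le\mathbb ES\le D$ whenever $D\ge C_0\epsilon$.
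3. The gates enforce the same inequality when $D<C_0\epsilon$. They add only $O(\epsilon)$ to the error on $\mathcal P$.
4. For larger $A$, the cubic term is divided by $T$ and the grid is refined. If triple collisions become rare, we extrapolate the probability of seeing none to a larger sample size (Lemma 6). ∎

### 3.3. Optimal Rates

A correction satisfying (2) has amplification at most $A$, so the two theorems match.

**Corollary 1.** *The infimum of $R(\widehat D)$ over corrections with amplification at most $A$ has order $r_N(A)$, uniformly in $N$ and $A\ge1$. For harmless corrections this order is*
$$N^{-1/2}+N^{-3s/(d+2s)}.$$
*The same rate is optimal if we require only that the entropy estimate never be biased downward.*

Equating $(N^3T^2)^{-s/(d+2s)}$ with $r_N^*$ gives the amplification needed for the unconstrained rate.

**Corollary 2.** *Let $d>4s$. The smallest order of amplification compatible with $R(\widehat D)=O(r_N^*)$ is*
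$$\frac{N^{(d-4s)/(2d+8s)}}{\log N}.$$

For the Lipschitz class of [1], the harmless rate is $N^{-1/2}$ when $d\le4$ and $N^{-3/(d+2)}$ when $d\ge5$. For every $d\ge3$, this is polynomially faster than the bound $N^{-1/d}$ proved there for tKL.

## 4. Examples

Two examples show that unbiasedness at the uniform density does not make the tKL correction harmless.

### 4.1. A Small Smooth Perturbation

**Proposition 1.** *For every $d\ge1$ and $N>k\ge1$, the tKL correction has infinite amplification.*

*Proof.* Take $p=1+tu$ with $u$ smooth and $\int u=0$, so that $D=O(t^2)$. The probability of $B_1$ has the $\mathrm{Beta}(k,N-k)$ law, independently of $Z_1$. Thus, as in [1],
$$\mathbb E_p\widehat H_{\rm tKL}=-\mathbb E_p\log\Big(\frac1{|B_1|}\int_{B_1}p\Big).$$
As $t\to0$, this equals $-t\int uw+O(t^2)$, where $w(z)=\mathbb E_{\rm unif}[\mathbf 1\{z\in B_1\}/|B_1|]$. Since $\int w=1$, it suffices to show that $w<1$ near the origin. Some choice of $u$ then gives a bias of order $|t|$.

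Let $v(x,z)$ be the volume of the truncated cube with center $x$ and radius $\|x-z\|_\infty$. With $Y\sim\mathrm{Beta}(k,N-k)$,
$$w(z)\le\tilde w(z):=\mathbb E\big[\,|\{x:v(x,z)\le Y\}|/Y\,\big].$$
Since $v(x,z)\ge\|x-z\|_\infty^d$, the integrand is at most $2^d$. By Fatou's lemma, $\tilde w$ is upper semicontinuous. Moreover $v(x,0)>\|x\|_\infty^d$ for $0<\|x\|_\infty<1$. By continuity, $|\{x:v(x,0)\le y\}|<y$ for $0<y<1$. Hence $\tilde w(0)<1$. ∎

### 4.2. A Central Cluster in High Dimension

Let $N\ge2k+1$, $\pi=k/(N-1)$, and
$$p=1-\pi+\pi4^d\mathbf 1_{[3/8,5/8]^d}.$$
By convexity, $D\le\pi d\log4$.

With probability at least $1/4$, the point $Z_1$ comes from the uniform component and at least $k$ other points come from the central one. On this event $B_1$ has radius at most $5/8$. The logarithm of its $j$th side is then at most $-(3/8-Z_{1j})_+-(Z_{1j}-5/8)_+$, which has conditional mean $-9/64$. Since $\log|B_1|\le0$ always,
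$$\mathbb E_p\widehat H_{\rm tKL}\le1+\log N-9d/256.$$
Fix $k$, take $N=d^2$ and let $d\to\infty$. The bias of the flow alone tends to zero, while the corrected bias is eventually below $-d/30$.

## 5. Conclusion

A flow's entropy estimate can be corrected without ever increasing its bias. The guarantee changes the optimal rate exactly when $d>4s$, and Corollary 1 gives the full trade-off between amplification and accuracy.

Our construction establishes rates and has not been tested numerically. It uses $s$ and $L$, its constants depend on $d$, and outside $\mathcal P$ the guarantee concerns the bias only. A practical harmless correction that adapts to $s$ remains to be found.

## Appendix A. Proofs of Theorems 1 and 2

### A.1. Definitions and conventions

Put $\phi(v)=v\log v-v+1\ge0$, so that $D=\int\phi(p)$. The ratio
$$\frac{\phi(1+x)}{x^2}=\int_0^1\frac{1-v}{1+vx}\,dv$$
is decreasing in $x$ and at most one. Also $\phi(v)\asymp v\log(ev)$ for $v\ge2$. Therefore
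$$\phi(1+x)\le x^2\le\frac{Cb}{\log(eb)}\,\phi(1+x)\qquad(-1\le x\le b,\ b\ge1).\tag{3}$$

The rest of A.1 and all of A.2 concern Theorem 2. We may assume that $N$ is large, since $\widehat D=0$ handles bounded $N$. We may also assume $T\le N$, since decreasing $T$ to $N$ at most doubles $r_N(A)$. Set $\epsilon=r_N(A)$ and $n=\lfloor N/10\rfloor$. Note that $\epsilon\to0$ uniformly in $A$.

**The grid.** Divide $\mathcal Q$ into cubic *blocks* of side $1/\lceil\epsilon^{-1/(2s)}\rceil$. Divide each block into $M^d$ cubic *cells*, where $M=M(s,d,L)$ is fixed in Lemma 4. The number of cells is $K\asymp\epsilon^{-d/(2s)}$, so the definition of $\epsilon$ gives
$$\frac1N+\frac K{N^2}+\frac{K^2}{T^2N^3}\le C\epsilon^2.\tag{4}$$

**The smoother.** Let $\Pi$ denote averaging over cells. Let $\mathcal L$ be the $L^2$ projection onto functions that are polynomials of degree at most $\ell$ on each block. Define
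$$\mathcal R=\Pi+(I-\Pi)\mathcal L,\qquad\text{so that}\qquad I-\mathcal R=(I-\Pi)(I-\mathcal L).$$
The kernel of $\mathcal R$ is bounded by $CK$ and vanishes across blocks. On a block of side $h$, equivalence of norms on polynomials bounds $|\nabla\mathcal Lu|$ by $C_{d,\ell}h^{-1}$ times the block average of $|u|$. Together with Taylor's theorem, this gives
$$|\mathcal Ru-\Pi u|\le\eta\,\operatorname{avg}_{\rm block}|u|,\qquad\|u-\mathcal Ru\|_\infty\le C\sqrt\epsilon\,\|u\|_{C^s},\tag{5}$$
where $\eta=C'_{d,\ell}/M$. We require $\eta\le1/4$.

**The peaks.** Write $\bar p=\Pi p$. By Jensen's inequality, $\int\phi(\bar p)\le D$. Define
$$\nu=\int(\bar p-1)^2,\qquad W_j=\int_{\bar p>2L}\bar p^{\,j},\qquad J=W_3/T,\qquad W=W_2+J.$$
Then $W_2\le4\nu$ for every density, and $W=0$ on $\mathcal P$.

**Local forms.** A *local form of order $j$* is a functional $\Lambda_j(p)=\mathbb E_pg(Z_1,\dots,Z_j)$, where $|g|\le CK^{j-1}$ and $g$ vanishes unless all its arguments lie in one block. Its U-statistic from $n$ observations is denoted $\widehat\Lambda_j$.

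Let $V$ be the U-statistic with kernel $K\mathbf 1\{z_1,z_2\text{ share a cell}\}-1$. Then $\mathbb E_pV=\nu$.

We use Hoeffding's bound: a U-statistic with symmetric kernel $g$ of order $j\le3$ has variance at most
$$C\sum_{i=1}^jn^{-i}\,\mathbb E\big(\mathbb E[g\mid Z_1,\dots,Z_i]\big)^2.\tag{6}$$

### A.2. Preliminary lemmas

**Lemma 1.** *Every density satisfies $\nu^2\le CAD(AD+J)$. On $\mathcal P$ we have $D\le4\nu+C\epsilon$.*

*Proof.* By (3), the set $\{\bar p\le2LT\}$ contributes at most $CAD$ to $\nu$. On its complement $E$,
$$\Big(\int_E\bar p^2\Big)^2\le\int_E\bar p\int_E\bar p^3\le\frac{CD}{\log(eT)}\,TJ\le CADJ.$$
For $p\in\mathcal P$, (5) gives $\|p-1\|_2\le\sqrt\nu+\frac14\|p-1\|_2+C\sqrt\epsilon$. Now use $D\le\|p-1\|_2^2$. ∎

**Lemma 2.** *For every density,*
$$\operatorname{Var}\widehat\Lambda_1\le C\epsilon^2,\qquad\operatorname{Var}\widehat\Lambda_2\le C\epsilon^{1/2}(\epsilon+W_2)^{3/2}.$$
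*If $K\le N^{3/2}$, then also $\operatorname{Var}(\widehat\Lambda_3/T)\le C\epsilon^{1/3}(\epsilon+J)^{5/3}$.*

*Proof.* The first bound is immediate. For $j=2,3$, the $i$th expectation in (6) is at most
$$CK^{2j-2}\sum_{\text{blocks }b}\Big(\int_bp\Big)^{2j-i}\le CK^{i-1}\int\bar p^{\,2j-i}.$$
Monotonicity of sequence norms gives $\int\bar p^{\,2j-i}\le C+K^{1-i/j}W_j^{2-i/j}$. Hence
$$\operatorname{Var}\widehat\Lambda_j\le C\sum_{i=1}^j\Big[\frac{K^{i-1}}{N^i}+\Big(\frac{K^{j-1}}{N^j}\Big)^{i/j}W_j^{2-i/j}\Big].$$
For $j=2$, apply (4). For $j=3$, division by $T^2$ makes the first term $O(\epsilon^2)$ and turns the second into $(K^2/(TN^3))^{i/3}J^{2-i/3}$. If $K\le N^{3/2}$, then $K^2/(TN^3)\le K/(TN^{3/2})\le C\epsilon$. ∎

The next lemma is the classical unconstrained upper bound, obtained by the method of [9, 10]. We include a proof for our class.

**Lemma 3.** *There are a pilot $q\in\mathcal P$, based on $n$ observations, and an estimate $\widehat D^*\in[0,\log L]$, based on $n$ more, such that on $\mathcal P$*
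$$\mathbb E\Big(\int(p-q)^4\Big)^2+\mathbb E(\widehat D^*-D)^2\le C(r_N^*)^2.$$

*Proof.* Take the piecewise polynomial projection density estimator of degree $\ell$ on $\asymp N^{d/(d+2s)}$ cubes. By Rosenthal's inequality, the eighth power of its $L^8$ error has mean $O(N^{-8s/(d+2s)})$. Let $q$ be its nearest point in a finite $N^{-1}$-net of $\mathcal P$ in $L^8$. This gives the bound for $q$.

Condition on $q$ and put $u=p-q$. Choose nested dyadic grids whose numbers of cubes are
$$K_0\asymp N,\qquad K_1\asymp\sqrt{NK_2},\qquad K_2\asymp\max\{N,N^{2d/(d+4s)}\}.$$
Let $u_i$ be the piecewise polynomial projection of $u$ on grid $i$, so that $\|u-u_i\|_\infty\le CK_i^{-s/d}$. With $b=u_1-u_0$, set
$$U_2=2uu_2-u_2^2,\qquad U_3=3u_0U_2-3uu_0^2+u_0^3+3b^2(u-u_0)-2b^3.$$
Then $u^2-U_2=(u-u_2)^2$ and
$$u^3-U_3=3u_0(u-u_2)^2+3b(u-u_1)^2+(u-u_1)^3.$$
Both errors are $O(K_2^{-2s/d})$, because $K_2\le CN^2$. Taylor's theorem gives
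$$D=\int\Big(p\log q+\frac{U_2}{2q}-\frac{U_3}{6q^2}\Big)+O\Big(r_N^*+\int u^4\Big).$$

Each monomial contains the unprojected $u$ at most once. The integral is therefore a constant plus a sum of forms of order at most three in $p$, which we estimate by U-statistics.

In each cubic monomial, the two coarsest grids have sizes $K'\le K''\le K_2$ with $K'K''\le CNK_2$. Before symmetrization, its kernel is bounded by $CK'K''$. It vanishes unless $z_1,z_3$ share a cube of the first grid and $z_2,z_3$ share a cube of the second. The three expectations in (6) are thus $O(1)$, $O(K_2)$ and $O(NK_2)$. Lower-order kernels obey the first two bounds. The variance is at most $C(1/N+K_2/N^2)\le C(r_N^*)^2$.

Finally, clip the estimate to $[0,\log L]$, an interval that contains $D$. ∎

**Lemma 4 (cubic minorant).** *There is $A_1\in[A,CA]$, with $A_1=1$ when $A=1$, such that the following holds. For each $q\in\mathcal P$ there is a functional $t=\mathrm{const}+\Lambda_1+\Lambda_2+\Lambda_3/T$ satisfying*
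$$t(p)\le A_1D-cW\quad\text{for every density},\tag{7}$$
$$t(p)\ge D-C\epsilon-C\int(p-q)^4\quad\text{for }p\in\mathcal P.\tag{8}$$

*Proof for $A>1$.* Put $\tau=2LT$, $x=\bar p-1$ and $t=8\int(x^2-x^3/\tau)$. On $\mathcal P$ we have $t\ge4\nu$, so Lemma 1 gives (8). For every density, $\bar p\le2x$ wherever $\bar p>2L$. Hence
$$x^2-\frac{x^3}\tau+\frac1{16}\Big(\bar p^2+\frac{\bar p^3}\tau\Big)\mathbf 1\{\bar p>2L\}\le2x^2\,\mathbf 1\{x\le3\tau\}.$$
Integrating and applying (3) gives (7).

*Proof for $A=1$.* Here $T=1$, and we use a polynomial version of the variational bound in [12]. Put $r=p/q$, $\bar r=\Pi r$ and $y=\mathcal Rr-1$. Let $a$ be the block average of $r$. By (5), $|y-(\bar r-1)|\le\eta a$. Define
$$\Gamma(r,y)=\Big(y-\frac{y^2}2\Big)r-y+\frac{y^3}3,\qquad t=\int p\log q+\int q\,\Gamma(r,y).$$
The kernel bound for $\mathcal R$ shows that $t$ has the required form. Moreover,
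$$D-t=\int q\,[\phi(r)-\Gamma(r,y)].\tag{9}$$

Let $\omega(x)=x^2/2-x^3/6$ and $\gamma(v)=\phi(v)-\omega(v-1)$. Then
$$\Gamma(1+x,y)=\omega(y)+\omega'(y)(x-y).$$
Since $\phi''''>0$, we have $\gamma(v)>0$ for $v\ne1$. Also $\gamma(v)/v^3\to1/6$ as $v\to\infty$. Thus $\gamma(v)\ge c'v^3$ for $v\ge3/2$, with an absolute constant $c'>0$.

Let $\mathcal H$ be the union of the cells on which $\bar r>3/2$ or $a>2$.

*Outside $\mathcal H$.* Here $y\le1$. The minimum of $\phi(r)-\Gamma(r,y)$ over $r\ge0$ is
$$1+y-y^3/3-e^{y-y^2/2}.$$
This function vanishes at zero. Its derivative is $(1-y)(1+y-e^{y-y^2/2})$, which has the sign of $y$ for $y<1$. So the integrand of (9) is nonnegative outside $\mathcal H$.

*Inside $\mathcal H$.* On a cell of $\mathcal H$, let $q_0$ be the minimum of $q$, and let $b=\max(\bar r,a)>3/2$. For large $N$ we have $q\le(1+\eta)q_0$ on the cell, uniformly over $q\in\mathcal P$. Both $|y|$ and $|\bar r-1|$ are at most $2b$. Therefore, with an absolute constant $C'$,
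$$|q\Gamma(r,y)-q_0\Gamma(r,\bar r-1)|\le\tfrac12C'q_0\eta\,(b^2r+b^3).$$
The cell average of $\Gamma(r,\bar r-1)$ is $\omega(\bar r-1)$, and that of $q\phi(r)$ is at least $q_0\phi(\bar r)$. The integrand of (9) thus has cell average at least $q_0(\gamma(\bar r)-C'\eta b^3)$.

We claim that
$$\int_{\mathcal H}b^3\le4\int_{\bar r>3/2}\bar r^3.$$
In a block with $a\le2$, the cells of $\mathcal H$ have $\bar r>3/2$ and $b\le4\bar r/3$. In a block with $a>2$, Jensen's inequality gives $\int a^3\le\int\bar r^3$. There $\int b^3\le2\int\bar r^3$, and the cells with $\bar r\le3/2$ carry at most $27/64$ of $\int\bar r^3$. This proves the claim.

It follows that
$$D-t\ge(c'/L-4C'L\eta)\int_{\bar r>3/2}\bar r^3.$$
Fix $M$ so that the coefficient is at least $c'/(2L)$. Since $\bar r\ge\bar p/L$ and $W\le2W_3$, we obtain (7).

For $p\in\mathcal P$, we have $r\in[L^{-2},L^2]$ and $\|r\|_{C^s}\le C$. With $x=r-1$, the bracket in (9) equals
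$$\gamma(1+x)+\omega(x)-\omega(y)-\omega'(y)(x-y)\le Cx^4+C(x-y)^2.$$
Now (5) gives (8). ∎

**Lemma 5 (gate).** *For every sufficiently large constant $B$ there is a statistic $G\in[-1,1]$ of $n$ observations such that*
$$0\le\mathbb E_pG\le\min\Big\{1,\frac{2\nu}{B\epsilon}\Big\}\quad\text{for every density},$$
*and $D^2\,\mathbb P_p(G\ne1)\le CB^2\epsilon^2$ on $\mathcal P$.*

*Proof.* Let $\zeta(v)=\min\{1,v_+/(B\epsilon)\}$ and $\alpha=\mathbb E_{\rm unif}\zeta(V)$. By Lemma 2, $\alpha\le C/B\le1/2$. Put
$$G=\frac{\zeta(V)-\alpha}{1-\alpha}.$$

A convex symmetric function of multinomial counts increases stochastically when the probability vector increases in the majorization order [13, Appendix E]. The statistic $V$ is an increasing affine function of the sum of squared cell counts. It is therefore stochastically smallest at the uniform density. Both $\zeta(v)$ and $v/(B\epsilon)-\zeta(v)$ are nondecreasing, so
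$$0\le\mathbb E_p\zeta(V)-\alpha\le\nu/(B\epsilon).$$
This proves the first claim.

Let $p\in\mathcal P$. If $\nu\le2B\epsilon$, Lemma 1 gives $D\le CB\epsilon$. Otherwise $D\le C\nu$, and Chebyshev's inequality gives $\mathbb P(G\ne1)=\mathbb P(V<B\epsilon)\le C\epsilon^2/\nu^2$. ∎

The last lemma is needed only when $K>N^{3/2}$. It extrapolates from $n$ to $m$ observations, in the spirit of Good and Toulmin [14]. The polynomial it uses is adapted from the quantum walk for finding collisions [15, 16].

**Lemma 6 (extrapolation).** *Let $9\le m\le n^{6/5}$, $\kappa=m/n$ and $\bar\kappa=\max(1,\kappa)$. There is a statistic $F_m$ of $n$ observations such that, for every density,*
$$0\le\mathbb E_pF_m\le\min\{1,C/\mu\},\qquad\mu=m^3K^{-2}\int\bar p^3.$$
*If $\bar\kappa^6n^3/K^2=O(1)$, then $\mathbb E_p(F_m-1)^2\le C\kappa^6n^3/K^2$ on $\mathcal P$.*

*Proof.* Fix points $z_1,\dots,z_m$. For $E\subseteq[m]$, let $\mathcal T_E$ be the family of three-element subsets of $E$ whose points share a cell.

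*Step 1: a function of low degree.* We construct $h(E)$ with three properties.

- It depends only on $\mathcal T_E$, and is invariant under relabeling.
- It equals one if $\mathcal T_E$ is empty, and lies in $[0,n^{-4}]$ otherwise.
- It is a linear combination of functions of $E\cap I$, over sets $I$ with $|I|\le n/2$.

If $m\le n/2$, take $h(E)=\mathbf 1\{\mathcal T_E=\emptyset\}$.

Otherwise let $r=\lfloor n/4\rfloor$, and give $[m]^r$ the uniform probability measure. Let $\mathsf P$ be the Markov operator that resamples one random coordinate. It is positive semidefinite with spectral gap $1/r$. Let $\mathsf M$ be multiplication by the indicator that a tuple contains no member of $\mathcal T_E$.

If $\mathcal T_E$ is nonempty, the excluded tuples have measure $\pi\ge c(n/m)^3$. For a unit vector $v=\mathsf Mv$,
$$\langle v,\mathsf Pv\rangle\le1-\frac{1-\langle v,1\rangle^2}r\le1-\frac\pi r\le1-\sigma,\qquad\sigma=cn^{-8/5}.$$
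Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$, and put
$$\rho(x)=\frac{\mathsf T_j(x/(1-\sigma))^2}{\mathsf T_j(1/(1-\sigma))^2}.$$
For some $j=O(n^{4/5}\log n)$, we have $\rho(1)=1$ and $0\le\rho\le n^{-4}$ on $[0,1-\sigma]$. For large $n$, the degree of $\rho$ is at most $n/4$.

Set $h(E)=\langle1,\rho(\mathsf{MPM})1\rangle$. The first two properties follow from the spectral bound and $\mathsf P1=1$. For the third, $\langle1,(\mathsf{MPM})^i1\rangle$ is an average over paths, each of which involves at most $r+i\le n/2$ indices.

*Step 2: the statistic.* Define
$$\Delta(E)=\sum_{E'\subseteq E}(-1)^{|E\setminus E'|}h(E').$$
This is a symmetric function $\Delta_{|E|}$ of the points indexed by $E$. We have $\Delta_0=1$, $|\Delta_j|\le2^j$ and $h([m])=\sum_E\Delta(E)$. The third property gives $\Delta_j=0$ for $j>n/2$.

Call $E$ *crowded* if each of its points shares a cell with at least two others in $E$. If $E$ is not crowded, one of its indices has no effect on any $\mathcal T_{E'}$, so $\Delta(E)=0$.

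Put
$$F_m=\sum_{j\le\min(m,n/2)}\binom mj\binom nj^{-1}\sum_{E\subseteq[n],\,|E|=j}\Delta_j(Z_E).$$
Its mean equals the mean of $h([m])$ for $m$ independent observations.

*Step 3: the mean.* Let $\pi_i$ be the cell probabilities, so that $\mu=m^3\sum\pi_i^3$. We may assume $\mu\ge1$. Apply (6) to the number of same-cell triples among $\lfloor m/3\rfloor$ points, using $\sum_i\pi_i^{6-j}\le(\sum_i\pi_i^3)^{2-j/3}$ for $j=1,2,3$. Its variance divided by its squared mean is at most $C\mu^{-1/3}$.

By Chebyshev's inequality on three disjoint subsamples, $m$ points contain no such triple with probability at most $C/\mu$. Since $n^{-4}\le m^{-3}\le1/\mu$, the bound on the mean follows.

*Step 4: the second moment.* For $j\le n/2$ we have $\binom mj/\binom nj\le(2\kappa)^j$. Thus $|F_m-1|\le\sum(4\kappa)^{|E|}$, summed over nonempty crowded sets.

Such sets have at least three elements, and a union of two of them is crowded. A set $U$ is the union of at most $3^{|U|}$ ordered pairs of sets. Therefore
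$$(F_m-1)^2\le(\kappa/\bar\kappa)^6\sum_{U\ne\emptyset\text{ crowded}}(48\bar\kappa^2)^{|U|}.$$
Counting the points of $U$ in each cell bounds the mean of the sum by
$$\prod_{i=1}^K\Big(1+\sum_{j\ge3}\frac{(48\bar\kappa^2n\pi_i)^j}{j!}\Big)-1.$$
On $\mathcal P$ we have $\pi_i\le L/K$. Under the stated condition, this expression is at most $C\bar\kappa^6n^3/K^2$. ∎

### A.3. Proof of Theorem 1

We use two priors with matching moments, a standard device in functional estimation (see, e.g., [11]).

Put $K_0=(N^3T^2)^{d/(2d+4s)}$. By (1), it suffices to prove $R(\widehat D)\ge cK_0^{-2s/d}$ when $K_0^{-2s/d}\ge N^{-4s/(d+4s)}$. In this case $K_0^{1+4s/d}\le N^2$. Since $K_0^{2+4s/d}=N^3T^2$, we get $K_0\ge NT^2$.

Let $\tau=\lceil C_2T\rceil$, where $C_2\ge2$ is fixed below. Let $K$ be the smallest $d$th power of an integer with $K\ge4C_2^2K_0$. Put
$$m=2\tau,\qquad\lambda=N/K,\qquad\delta=c_2K^{-s/d}.$$
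Then $m\lambda\le\lambda\tau^2\le1$.

*The priors.* Divide $\mathcal Q$ into $K$ equal cubes, and form $\lfloor K/m\rfloor$ disjoint groups of $m$ cubes. These groups cover at least half of $\mathcal Q$. Fix a nonzero $b\in C_c^\infty((0,1)^d)$ with $0\le b\le1$, and write $\beta=\int b^2$. On each group set
$$p=1+u,\qquad u=\sum_{i=1}^m\theta_ib_i,$$
where $b_i$ is $b$ rescaled to the $i$th cube. Outside the groups set $p=1$. Draw $\theta$ independently across groups from one of two priors.

- **Prior 0:** $\theta$ is uniform over the vectors in $\{\pm\delta\}^m$ with sum zero.
- **Prior 1:** with probability $w=4\delta^2/(m-1)$, take $\theta=\tau e_i-\frac12\mathbf 1$ with $i$ uniform. Otherwise take $\theta=0$.

In both cases $\sum\theta_i=0$, $\mathbb E\theta=0$, and
$$\operatorname{Cov}(\theta)=\frac{m\delta^2}{m-1}\Big(I-\frac{\mathbf 1\mathbf 1^{\top}}m\Big).$$
For small $c_2$, all these densities are smooth and at least $1/2$, we have $\|\theta\|_2\le\tau$, and Prior 0 is supported on $\mathcal P$. Write $\mathbb P_0,\mathbb P_1$ for the two mixtures of $N$ observations, and $\mathbb E_0,\mathbb E_1$ for the corresponding expectations.

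*The divergences.* Under Prior 0, $D$ has a constant value $D_0\ge\beta\delta^2/6$, because $\phi(1+x)\ge x^2/3$ for $|x|\le1/2$. Under Prior 1,
$$\mathbb E_1D\le\frac wm\Big(\phi(1+\tau)+\frac m4\Big)\le C\delta^2\,\frac{\log(e\tau)}\tau,$$
with an absolute constant $C$. Choose $C_2$ large enough, independently of $A$, that
$$\mathbb E_1\widehat D\le(1+A)\,\mathbb E_1D\le D_0/2.$$

*One group.* Group masses do not depend on $\theta$. Condition on the group labels of the observations, and consider a group that receives $n'$ of them. Relative to the uniform law on that group, their mixture density is
$$g_a=\mathbb E_a\prod_{i=1}^{n'}(1+u(z_i))\ge2^{-n'},\qquad a=0,1.$$
Since $u$ has integral zero, the terms in the expansion of the product are orthogonal. The terms of order at most two agree under the two priors. Hence
$$\chi^2(g_1\|g_0)\le2^{n'}\sum_{j\ge3}\binom{n'}j\big\|\mathbb E_1u^{\otimes j}-\mathbb E_0u^{\otimes j}\big\|_2^2.$$

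For independent draws $\theta,\theta'$ from the same prior, we have $|\theta\cdot\theta'|\le\tau^2$ and $\mathbb E(\theta\cdot\theta')^2=m^2\delta^4/(m-1)\le2m\delta^4$. Thus
$$\|\mathbb E_au^{\otimes j}\|_2^2=\mathbb E_a(\beta\,\theta\cdot\theta'/m)^j\le2\delta^4m^{1-j}\tau^{2j-4}.$$
It follows that
$$\chi^2(g_1\|g_0)\le\xi(n'):=8\delta^4\,2^{n'}\sum_{j\ge3}\binom{n'}jm^{1-j}\tau^{2j-4}.$$

*All groups.* Given the labels, the groups are independent. Multinomial counts are negatively associated [17], so the mean of a product of nonnegative nondecreasing functions of distinct counts is at most the product of their means. With $n_g$ the count in group $g$,
$$1+\chi^2(\mathbb P_1\|\mathbb P_0)\le\mathbb E\prod_g(1+\xi(n_g))\le\prod_g(1+\mathbb E\xi(n_g)).$$
For $n_g\sim\mathrm{Bin}(N,m/K)$, we have $\mathbb E\big[2^{n_g}\binom{n_g}j\big]\le e^{m\lambda}(2m\lambda)^j/j!$. Therefore
$$\log\big(1+\chi^2(\mathbb P_1\|\mathbb P_0)\big)\le\frac{8eK\delta^4}{\tau^4}\sum_{j\ge3}\frac{(2\lambda\tau^2)^j}{j!}\le C\,\frac{\delta^4N^3\tau^2}{K^2}\le C.$$
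By the Cauchy–Schwarz inequality,
$$\frac{D_0}2\le\mathbb E_1(D_0-\widehat D)\le C\big(\mathbb E_0(D_0-\widehat D)^2\big)^{1/2}\le C\,R(\widehat D).$$
Since $D_0\ge cK_0^{-2s/d}$, the theorem follows. ∎

### A.4. Proof of Theorem 2

We return to the notation of A.1. It suffices to prove the theorem as stated for $A=1$, and with $C_1AD$ on the right of (2) for $A>1$. Indeed, one can then use the construction at $A'=\max(1,A/C_1)$, for which $r_N(A')\le Cr_N(A)$.

Let $G_1,G_2$ be gates from Lemma 5, each computed on its own part of the sample. Write $g=\mathbb E_pG_1$.

**Case 1: $K\le N^{3/2}$.** This case includes $A=1$, since (4) then gives $K\le C\epsilon N^{3/2}$. Use Algorithm 1 with $\epsilon=r_N(A)$, where the $\hat t_i$ are the U-statistic estimates of the functional in Lemma 4.

*The mean.* Fix any density and condition on $q$. Lemmas 2 and 4 give
$$\mathbb E\hat t_i\le A_1D-cW,\qquad\operatorname{Var}\hat t_i\le C\epsilon^{1/3}(\epsilon+W)^{5/3}.$$
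For $u\ge0$ it follows that
$$\mathbb P(\hat t_i>A_1D+u)\le C\Big(\frac\epsilon{\epsilon+W+u}\Big)^{1/3}.$$
This is Chebyshev's inequality when $W+u\ge\epsilon$, and is trivial otherwise. Taking the sixth power and integrating over $u$ gives a constant $C_0\ge1$, independent of $B$, such that
$$\mathbb E\big(\min_i\hat t_i-A_1D\big)_+\le\frac{C_0\epsilon^2}{\epsilon+W}.\tag{10}$$
The bound does not depend on $q$, so unconditionally
$$0\le\mathbb ES\le(A_1D-C_0\epsilon)_++\frac{C_0\epsilon^2}{\epsilon+W}.$$

By independence, $\mathbb E\widehat D=g^2\,\mathbb ES\ge0$. If $A_1D\ge C_0\epsilon$, this is at most $A_1D$. Otherwise, Lemmas 1 and 5 give
$$\mathbb E\widehat D\le\frac{CA_1D\,(C_0\epsilon+W)}{B^2\epsilon^2}\cdot\frac{C_0\epsilon^2}{\epsilon+W}\le A_1D,$$
once $B$ is large enough.

*The error.* For $p\in\mathcal P$,
$$|S-D|\le C_0\epsilon+|\widehat D^*-D|+\sum_{i=1}^6(D-\hat t_i)_+.$$
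Lemmas 2–4, with $W=0$, give $\mathbb E(S-D)^2\le C\epsilon^2$. Also
$$|G_1G_2S-D|\le|S-D|+D\,|G_1G_2-1|.\tag{11}$$
Lemma 5 now gives $R(\widehat D)\le C\epsilon$.

**Case 2: $K>N^{3/2}$.** Compute $V$ on a fresh part of the sample, and put
$$S=\big(\min\{\widehat D^*,4V\}\big)_+,\qquad Y=S+\epsilon,\qquad m=\Big\lceil\big(K^2/(TY)\big)^{1/3}\Big\rceil.$$
Compute $F_m$ on another fresh part, and return $\widehat D=G_1G_2SF_m$.

We have $\epsilon\le Y\le C$, $T\le N$ and $K\le CN^2$. By (4),
$$cN^2\le m^3\le CKN^{3/2}\le CN^{7/2},\qquad\frac{\kappa^6n^3}{K^2}\le\frac{CK^2}{T^2Y^2N^3}\le\frac{C\epsilon^2}{Y^2}\le C.$$
Also $n^3/K^2\le1$. Lemma 6 therefore applies conditionally on $Y$, with $\mu\ge J/Y$.

*The mean.* Since $Y\le4|V|+\epsilon$ and $W_2\le4\nu$, Lemma 2 gives $\mathbb EY^2\le C(\nu+\epsilon)^2$. By Lemma 6,
$$0\le\mathbb E[SF_m]\le C\min\Big\{\nu+\epsilon,\frac{(\nu+\epsilon)^2}J\Big\},$$
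where the second entry is omitted if $J=0$. Lemma 5 gives $g\le C\nu/(\nu+\epsilon)$. Hence
$$0\le\mathbb E\widehat D\le C\min\{\nu,\nu^2/J\}\le CAD.$$
The last inequality follows from Lemma 1, using the first entry when $J\le AD$ and the second otherwise.

*The error.* On $\mathcal P$, Lemma 1 gives
$$|S-D|\le|\widehat D^*-D|+4|V-\nu|+C\epsilon,$$
so $\mathbb E(S-D)^2\le C\epsilon^2$. Lemma 6 gives
$$\mathbb E\big[S^2(F_m-1)^2\big]\le C\epsilon^2\,\mathbb E[S^2/Y^2]\le C\epsilon^2.$$
Together with (11) and Lemma 5, these bounds yield $R(\widehat D)\le C\epsilon$. ∎
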